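\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\slshape #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Bethe Utility Maximization for CSMA:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BUM algorithm of Yun, Shin and Yi tunes a CSMA network of $n$ links by distributed gradient ascent, with a projection whose margins vanish over time. Its objective is the Bethe entropy plus $\beta$ times an $\alpha$-fair utility. For maximum degree $d$, $\beta>2d/\alpha$ and slowly vanishing margins, they bound a weighted average of the first $T$ optimality gaps by $O(n\log T/\sqrt T)$. Most of their proof keeps the iterates a fixed distance from the boundary of the domain. We replace that analysis by a fact about one iteration: if the projection obstructs a link, then that link or a neighbor takes a long step. For $\beta\ge d/\alpha$ and the same condition on the margins, this gives a gap of $O(n/t)$ at every time $t$, and hence an average of $O(n/\sqrt T)$. As in the original result, the constants depend on $\alpha$, $\beta$, $d$ and the margins. Like the original proof, ours uses that each iterate respects the current margins, which is immediate if they are non-increasing and respected initially. A separate short boundary argument extends the result to all margins that meet the condition and for which the algorithm is defined.
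\end{abstract}

\section{Introduction}

\subsection{Motivation}

CSMA (Carrier Sense Multiple Access) can come arbitrarily close to the maximum utility of a wireless network if the links use suitable access intensities \cite{JW}. Learning the intensities from measured service rates may be slow, because the measurements come from a Markov chain that has to mix. Yun, Shin and Yi \cite{YSY} avoid measurements by using the Bethe approximation \cite{YFW}. Their algorithm, {\bf BUM}, maximizes an explicit function $K_B$ of the target service rates through messages between neighbors. Their main theorem \cite[Theorem 4.1]{YSY} bounds its rate of convergence.

\subsection{Goal and Background}

Our goal is a simpler proof of that theorem. There are two difficulties. The Bethe entropy need not be concave, and its gradient is unbounded near the boundary of the domain. Because of the latter, {\bf BUM} clips every coordinate to an interval that depends on the time and on the neighbors' rates. The resulting box need not contain the optimum, so the textbook analysis of projected gradient methods does not apply.

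The solution in \cite{YSY} is to prove that clipping eventually stops. This follows a strategy used for other Bethe functions by Chandrasekaran et al.\ \cite{CCGSS} and by Shin \cite{Shin}: one builds a region strictly inside the domain and shows by induction that the trajectory stays there.

\subsection{Contribution}

We show instead that an iteration makes enough progress even when clipping occurs. The reason is the following property.
\begin{itemize}
\item[($\dagger$)] If the constraint $y_i+y_j\le1$ of an edge is nearly tight, then the larger of the two rates has a partial derivative of at most $-1$, and it has room to decrease.
\end{itemize}
Late in the run, a link that starts inside its interval is clipped only when one of its constraints is nearly tight. The progress that it loses can therefore be charged to the link given by ($\dagger$). Concavity follows from a second property.
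\begin{itemize}
\item[($\ddagger$)] If $\beta\ge d/\alpha$, the Hessian of $K_B$ is diagonally dominant once its columns are scaled by the variances $y_i(1-y_i)$.
\end{itemize}
Here $\alpha$ is the fairness parameter, $\beta$ is the weight of the utility, and $d$ is the maximum degree. Together the two properties show that $t-1$ times the optimality gap at time $t$ is eventually non-increasing. This yields Theorem~\ref{thm:main}, which contains the theorem of \cite{YSY}. Under the same condition on the projection, it also halves the required $\beta$, removes the factor $\log T$, and bounds every iterate.

Several ingredients come from earlier work. Combining an ascent inequality with a bound on the gap in terms of the gradient is Polyak's method \cite{Polyak,KNS}. Shin \cite{Shin} uses an ascent inequality for a Bethe function after clipping has stopped. Watanabe and Fukumizu \cite{WF} normalize by variances in their study of the Bethe Hessian, and Leisenberger, Knoll and Pernkopf \cite{LKP} use diagonal dominance as a convexity test for it. Sato \cite{Sato} analyzes projected gradient methods for objectives that blow up at the boundary, whereas $K_B$ does not blow up along the faces $y_i+y_j=1$. Later papers on CSMA extend the Bethe approach to other interference models \cite{SGJ} and to larger regions \cite{VH}. We know of no earlier proof of the convergence theorem other than that of \cite{YSY}.

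\section{Model and Problem Description}

\subsection{Model}

\head{Network model.}
The $n$ links are the vertices of an interference graph $G=(V,E)$. Link $i$ has neighbor set $\N(i)$ and degree $d(i)$, and $d=\max_i d(i)$. Target service rates lie in
\[
D_B=\{\by\in[0,1]^n:\ y_i+y_j\le1\ \text{for all }(i,j)\in E\}.
\]
The \emph{slacks} of an edge and of a link are
\[
z_{ij}=1-y_i-y_j,\qquad z_i=1-y_i-\max_{j\in\N(i)}y_j,
\]
where an empty maximum is $0$.

\head{Utility and entropy.}
For $\alpha>0$, the $\alpha$-fair utility \cite{MW} is $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\log x$ when $\alpha=1$. The Bethe entropy is
\[
H_B(\by)=\sum_{i\in V}\big[(d(i)-1)(1-y_i)\log(1-y_i)-y_i\log y_i\big]-\sum_{(i,j)\in E}z_{ij}\log z_{ij}.
\]

\subsection{Problem Description}

Given $\beta>0$, the links wish to maximize
\[
K_B(\by)=\beta\sum_{i\in V}U(y_i)+H_B(\by)
\]
over $D_B$. A maximizer $\by^*$ exists because $K_B:D_B\to[-\infty,\infty)$ is continuous. In the interior of $D_B$, the gradient $\bg=\nabla K_B$ is given by
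\begin{equation}\label{eq:grad}
g_i=\psi(y_i)+\log(1-y_i)+\sum_{j\in\N(i)}\log\frac{z_{ij}}{1-y_i},
\qquad \psi(x):=\beta x^{-\alpha}-\log x.
\end{equation}
The function $\psi$ is decreasing, is positive on $(0,1]$, and tends to $\infty$ at $0$.

\section{Utility Maximization}

\subsection{BUM: Algorithm and Performance Guarantee}

The algorithm has two positive sequences $c_1(t),c_2(t)$ as parameters. We call them the \emph{margins}.

\vspace{0.15in}\hrule\vspace{0.05in}
\noindent\textbf{Bethe Utility Maximization: BUM} \cite{YSY}
\vspace{0.05in}\hrule\vspace{0.05in}
\begin{itemize}
\item[$\circ$] Every link starts from $y_i(1)=1/4$.
\item[$\circ$] At time $t$, link $i$ takes $y_i(t+1)$ to be the projection of $y_i(t)+g_i(\by(t))/\sqrt t$ onto
\[
I_i(t)=\Big[\,c_1(t),\ y_i(t)+\frac{z_i(t)-c_2(t)}2\,\Big].
\]
\end{itemize}
\vspace{0.05in}\hrule\vspace{0.15in}

The right endpoint is the number written $1-\kappa(t)$ in \cite{YSY}. The CSMA intensities are computed from $\by(t)$ by a closed formula and play no part in the update. We say that {\bf BUM} is \emph{defined} if its projections exist, that is, if the intervals $I_i(t)$ are nonempty. This is implicit in \cite{YSY}.

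\head{Performance guarantee.}
Let $e(t)=K_B(\by^*)-K_B(\by(t))$ be the optimality gap.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta>0$ and $\beta\ge d/\alpha$. Suppose that {\bf BUM} is defined and that, as $t\to\infty$,
\begin{equation}\label{eq:margins}
c_1(t),c_2(t)\to0,\qquad
\frac{c_1(t)^{-\alpha}-\log\big(c_1(t)c_2(t)\big)}{\min\{c_1(t),c_2(t)\}}=o(\sqrt t).
\end{equation}
Then $e(t)\le Cn/t$ for all $t\ge1$, where $C$ depends only on $\alpha$, $\beta$, $d$ and the margins. In particular, if $t$ is drawn from $\{1,\dots,T\}$ with probability $\mu(t)$ proportional to $t^{-1/2}$, then
\[
\mathbb E\big[K_B(\by^*)-K_B(\by(t))\big]\le\frac{3Cn}{\sqrt T}.
\]
\end{theorem}

We prove this in Section~\ref{sec:proof}. Theorem 4.1 of \cite{YSY} assumes \eqref{eq:margins} and $\beta>2d/\alpha$, and bounds the same expectation by $O(n\log T/\sqrt T)$. The constant in its proof depends on the same parameters as $C$. Below, ``for large $t$'' always means beyond a time that depends only on these parameters, and not on $n$.

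\head{Feasibility.}
The points that respect the margins at time $t$ form a convex subset of the interior of $D_B$:
\[
D_t=\{\by:\ y_i\ge c_1(t)\text{ and }z_i\ge c_2(t)\text{ for all }i\}.
\]
Note that $\by(t)\in D_t$ exactly when $y_i(t)\in I_i(t)$ for all $i$. Since $z_i,z_j\le z_{ij}$, the right endpoints of two neighbors add up to at most $1-c_2(t)$. Therefore
\begin{equation}\label{eq:next}
y_i(t+1)\ge c_1(t),\qquad
z_i(t+1)\ge\begin{cases}c_2(t)&\text{if }d(i)\ge1,\\ (z_i(t)+c_2(t))/2&\text{if }d(i)=0.\end{cases}
\end{equation}
So all iterates are interior, and $\by(t)\in D_t$ implies $\by(t+1)\in D_t$. If the margins are non-increasing and $\by(1)\in D_1$, it follows that {\bf BUM} is defined and that $\by(t)\in D_t$ at all times. We need only
\begin{equation}\label{eq:feas}
\by(t)\in D_t\quad\text{for large }t.
\end{equation}
The proof in \cite{YSY} takes \eqref{eq:feas} for granted, and it also uses the inverse functions of $c_1$ and $c_2$. The statement there does not mention monotonicity, however. To cover it as written, Appendix~\ref{app:general} verifies \eqref{eq:feas} for all margins allowed by Theorem~\ref{thm:main}.

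\subsection{Comparison with Prior Approach}

The proof in \cite{YSY} tracks the distance to $\by^*$, and for this it needs the clipping to stop and the gradient to stay bounded. Both come from its Lemma 4.2, which confines the trajectory by three nested thresholds. That lemma rests on four auxiliary lemmas and three inductions over time. One auxiliary lemma shows that \emph{both} ends of a nearly tight edge move down, which requires a lower bound on all rates. That lower bound in turn requires an upper bound on all rates.

We track the value of $K_B$, and for this it is enough that \emph{one} end moves down. The larger end has rate at least $1/3$ regardless of the past. Given \eqref{eq:feas}, no confining region is therefore needed, and neither is any information about the location of $\by^*$. For concavity, one identity replaces the case distinction at $y_i=1/2$ and the completion of squares in \cite[Lemma 4.1]{YSY}.

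\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\head{Overview of the proof.}
We use one estimate for the gradient and two lemmas. The $d(i)+1$ logarithms that follow $\psi(y_i)$ in \eqref{eq:grad} all lie in $[\log z_i,0]$. The first of them, together with that of a neighbor of largest rate if there is one, adds up to $\log z_i$. Hence
\begin{equation}\label{eq:two}
\psi(y_i)+(d+1)\log z_i\ \le\ g_i\ \le\ \psi(y_i)+\log z_i.
\end{equation}
Put
\[
M_t=\psi(c_1(t))-(d+1)\log c_2(t),\qquad
L_t=\frac{\alpha\beta}{c_1(t)^{\alpha+1}}+\frac1{c_1(t)}+\frac{2d+1}{c_2(t)}.
\]
By \eqref{eq:two}, $|g_i|\le M_t$ on $D_t$. By \eqref{eq:margins}, $M_t\to\infty$, and both $M_t$ and $L_t$ are $o(\sqrt t)$.

The first lemma comes from ($\ddagger$).

\begin{lemma}\label{lem:hess}
If $\beta\ge d/\alpha$, the eigenvalues of $-\nabla^2K_B$ are at least $4$ in the interior of $D_B$, and at most $L_t$ on $D_t$.
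\end{lemma}

The second comes from ($\dagger$). From now on, $\bg=\bg(\by(t))$ and $\bD=\by(t+1)-\by(t)$.

\begin{lemma}\label{lem:step}
If \eqref{eq:margins} and \eqref{eq:feas} hold, then for large $t$,
\[
\sum_{i\in V}\min\{g_i^2,1\}\le(d+1)\,t\,\|\bD\|_2^2 .
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:hess} and~\ref{app:step}.

\head{Completing the proof.}
Let $t$ be large. Since $y_i(t)\in I_i(t)$, the step $\Delta_i$ lies between $0$ and $g_i/\sqrt t$, so $g_i\Delta_i\ge\sqrt t\,\Delta_i^2$. The segment from $\by(t)$ to $\by(t+1)$ lies in $D_t$, and $L_t\le\sqrt t$. Taylor's theorem and Lemma~\ref{lem:hess} give
\begin{equation}\label{eq:ascent}
e(t)-e(t+1)\ \ge\ \bg\cdot\bD-\frac{L_t}2\|\bD\|_2^2\ \ge\ \frac{\sqrt t}2\|\bD\|_2^2 .
\end{equation}

Next let $\bm h=\by^*-\by(t)$, so that $|h_i|\le1$. The lower bound in Lemma~\ref{lem:hess}, with continuity at $\by^*$, gives
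\[
e(t)\le\sum_{i\in V}(g_ih_i-2h_i^2)\le\sum_{i\in V}\min\{g_i^2,|g_i|\}\le M_t\sum_{i\in V}\min\{g_i^2,1\}.
\]
Applying Lemma~\ref{lem:step}, then \eqref{eq:ascent}, and then $M_t=o(\sqrt t)$, we obtain
\[
e(t)\le2(d+1)M_t\sqrt t\,\big(e(t)-e(t+1)\big)\le t\,\big(e(t)-e(t+1)\big).
\]
That is, $t\,e(t+1)\le(t-1)\,e(t)$ from some time $t_0\ge2$ on. So $t\,e(t)\le 2t_0\,e(t_0)$ for $t\ge t_0$.

Up to time $t_0$, every rate is at least $b=\min\{1/4,c_1(1),\dots,c_1(t_0)\}$. Also $|H_B|\le2(d+1)n$ on $D_B$. Thus
\[
e(t)\le\big[\beta\,(U(1)-U(b))+4(d+1)\big]\,n\qquad\text{for }t\le t_0 .
\]
The two ranges together give $e(t)\le Cn/t$. Finally,
\[
\sum_{t=1}^T\mu(t)e(t)\le Cn\,\frac{\sum_{t=1}^Tt^{-3/2}}{\sum_{t=1}^Tt^{-1/2}}\le\frac{3Cn}{\sqrt T}.
\]
This proves the theorem.\hfill$\blacksquare$

\section{Conclusions}

The convergence rate of {\bf BUM} follows from the analysis of a single iteration that starts within the current margins. Variance scaling gives strong concavity, and the larger end of a nearly tight edge makes up for the links that are clipped. The result concerns the optimization of $K_B$. How well its maximizer performs in the actual CSMA network depends on the error of the Bethe approximation, a separate question that we have not addressed.

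\appendices

\section{Proof of Lemma~\ref{lem:hess}}\label{app:hess}

Gershgorin's theorem \cite[Theorem 6.1.1]{HJ} says that each eigenvalue of a square matrix $A$ is within $\sum_{j\ne i}|A_{ij}|$ of $A_{ii}$ for some $i$. The symmetric matrix $Q=-\nabla^2K_B$ has entries
\[
Q_{ii}=\frac{\alpha\beta}{y_i^{\alpha+1}}+\frac1{y_i}-\frac{d(i)-1}{1-y_i}+\sum_{j\in\N(i)}\frac1{z_{ij}},
\qquad Q_{ij}=\frac1{z_{ij}}\quad\text{for }(i,j)\in E,
\]
and zeros elsewhere. On $D_t$ its row sums are at most $L_t$, which gives the upper bound.

For the lower bound, let $w_i=y_i(1-y_i)\le1/4$. The identity $w_i-w_j=(y_i-y_j)z_{ij}$ cancels the denominators $z_{ij}$:
\begin{align*}
Q_{ii}w_i-\sum_{j\in\N(i)}Q_{ij}w_j
&=(\alpha\beta y_i^{-\alpha}+1)(1-y_i)-(d(i)-1)y_i+\sum_{j\in\N(i)}(y_i-y_j)\\
&=1+\alpha\beta y_i^{-\alpha}(1-y_i)-\sum_{j\in\N(i)}y_j\ \ge\ 1.
\end{align*}
The inequality holds because $\alpha\beta y_i^{-\alpha}\ge d$ and $y_j\le1-y_i$. Now apply Gershgorin's theorem to the matrix with entries $Q_{ij}w_j/w_i$, which is similar to $Q$. Every eigenvalue is at least $\min_i1/w_i\ge4$.\hfill$\blacksquare$

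\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

For each link $i$ we find $k\in\N(i)\cup\{i\}$ with $t\Delta_k^2\ge\min\{g_i^2,1\}$. Each $k$ is used at most $d+1$ times, so summing over $i$ proves the lemma. Define $\varepsilon$ by $\psi(1/3)+\log\varepsilon=-1$, and note that $\varepsilon<1/3$. Let $m=M_t/\sqrt t$, which bounds every $|g_i|/\sqrt t$. Since $c_1$, $c_2$ and $m$ tend to $0$, for large $t$ we have
\[
c_1+1/\sqrt t\le1/3,\qquad c_2+2m\le\varepsilon,\qquad \psi(c_1+m)+(d+1)\log\varepsilon\ge0 .
\]

\emph{Suppose that $z_i\le\varepsilon$.} Among $i$ and a neighbor of $i$ of largest rate, let $k$ be the one with the larger rate ($k=i$ if $i$ is isolated). Then $y_k\ge(1-\varepsilon)/2\ge1/3$ and $z_k\le z_i\le\varepsilon$, so $g_k\le-1$ by \eqref{eq:two}. The interval $I_k(t)$ contains $[c_1,y_k]$, and hence the point $y_k-1/\sqrt t$. Therefore $\Delta_k\le-1/\sqrt t$.

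\emph{Suppose that $z_i>\varepsilon$.} We show that $i$ is not clipped, so that $k=i$ works. The right endpoint of $I_i(t)$ is at least $y_i+m$, so there is no clipping from above. Clipping from below would require both $g_i<0$ and $y_i<c_1+m$. But the latter gives $g_i\ge\psi(c_1+m)+(d+1)\log\varepsilon\ge0$ by \eqref{eq:two}.\hfill$\blacksquare$

\section{Extension to General Margins}\label{app:general}

This appendix is not needed when the margins are non-increasing and $\by(1)\in D_1$. We prove \eqref{eq:feas} assuming only that {\bf BUM} is defined and that \eqref{eq:margins} holds. Here we do borrow the idea of \cite{CCGSS,Shin,YSY} that the boundary repels the iterates.

By \eqref{eq:next}, for $t\ge2$,
\begin{equation}\label{eq:prev}
y_i(t)\ge c_1(t-1),\qquad z_i(t)\ge c_2(t-1)/2 .
\end{equation}
So $|g_i|=o(\sqrt t)$ by \eqref{eq:two} and \eqref{eq:margins}. The distance from $y_i(t)$ to $I_i(t)$ is at most $\max\{c_1(t),c_2(t)\}$. Hence $|\Delta_i|\le|g_i|/\sqrt t+\max\{c_1(t),c_2(t)\}\to0$, uniformly in $i$ and $n$.

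Given $\rho\in(0,1/2]$, choose $\delta\in(0,\rho)$ with $\psi(\rho)+\log\delta\le0\le\psi(\delta)+(d+1)\log\rho$. Once both margins are below $\rho$, \eqref{eq:two} gives two facts.
\begin{itemize}
\item[(a)] If $y_i\ge\rho$ and $z_i\le\delta$, then $g_i\le0$ and the left endpoint of $I_i(t)$ is at most $y_i$. So $\Delta_i\le0$.
\item[(b)] If $z_i\ge\rho$ and $y_i\le\delta$, then $g_i\ge0$ and the right endpoint of $I_i(t)$ is at least $y_i$. So $\Delta_i\ge0$.
\end{itemize}
Let $a(t)$ be any of $1-y_i(t)$, $y_i(t)$ and $z_{ij}(t)$. From some large time $t_1$ on, it changes by at most $\delta/2$ per step. If it also does not decrease while it is at most $\delta$, then $a(t)\ge\min\{a(t_1),\delta/2\}$ for all $t\ge t_1$. By \eqref{eq:prev}, this gives a positive lower bound that is independent of the link and of $n$.

Take first $\rho=1/2$. By (a), the observation applies to every $1-y_i$. So there is $\rho'\in(0,1/2]$ such that $y_i+z_i=1-\max_{j\in\N(i)}y_j\ge2\rho'$ for all $i$ and large $t$.

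Now take $\rho=\rho'$ and its $\delta$. If $y_i\le\delta$, then $z_i\ge\rho$ and (b) applies. If $z_{ij}\le\delta$, then $z_i,z_j\le\delta$ and $y_i,y_j\ge\rho$, so (a) applies to both ends. The observation thus covers every $y_i$ and $z_{ij}$ as well. All rates and slacks therefore stay above a positive constant. The margins tend to $0$, so \eqref{eq:feas} follows.\hfill$\blacksquare$

\end{document}
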